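\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\opt}{\textsc{Opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Pup}{\hat{\mathbf{P}}}
\newcommand{\Pdn}{\check{\mathbf{P}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}

\title{Strong Monotonicity without Exact Independence:\\
Generalization from Correlated and Corrupted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

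\begin{document}
\maketitle

\begin{abstract}
Guo, Huang, Tang, and Zhang (COLT 2021) proved that $O\big(\frac{n}{\epsilon^2}\log\frac{n}{\epsilon}\log\frac{n}{\epsilon\delta}\big)$ samples suffice for every strongly monotone problem on an $n$-dimensional product distribution.
Their learner can lose a constant when the distribution is at total variation distance $O(\frac1n)$ from a product.
This paper extends their theorem to any distribution within distance $\eta$ of a product, even if an adversary also replaces an $\eta$ fraction of the samples.
There are two main results:
(1) $O\big(\frac{n\log(2n)+\log(1/\delta)}{\epsilon^2}\big)$ samples give loss $O(\eta)+\epsilon$, and the term linear in $\eta$ is unavoidable;
(2) $\tilde O\big(\frac{n}{\epsilon^2}\big)$ samples give loss $O(\eta\log\frac1\eta)+\epsilon$ using polynomial time and one call to an optimizer for known product distributions.
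Neither result restricts the marginals or the complexity of the hypotheses.
We apply them to auctions, prophet inequality, and Pandora's problem.
\end{abstract}

\section{Introduction}

\begin{quote}
\em Since all models are wrong the scientist must be alert to what is importantly wrong.
\hspace*{\fill} --- Box~\cite{Box}
\end{quote}

\noindent
Independence is a standard assumption in Bayesian optimization problems.
Myerson's auction assumes it of the bidders' values, and Weitzman's search rule assumes it of the rewards in the boxes.
It also lets us learn from few samples, because a product distribution can be estimated one coordinate at a time.

Actual data satisfy the assumption only approximately.
Consider a seller who learns an auction from past bids.
On a few days a common shock may have raised all the values at once, and on a few others the records may have been falsified.
These days form a small fraction of the data, but each of them can affect all $n$ coordinates.

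\subsection{Generalization from Independence of the Data}

Guo, Huang, Tang, and Zhang~\cite{GHTZ} derive generalization bounds from independence, with no reference to the complexity of the hypothesis class.
Their learner, the \emph{product empirical reward maximizer} (PERM), optimizes for the product of the empirical marginals.
If each coordinate takes at most $k$ values, it learns any problem from $O\big(\frac{nk}{\epsilon^2}\log\frac1\delta\big)$ samples.

Their main theorem allows arbitrary marginals.
It concerns \emph{strongly monotone} problems, in which the hypothesis optimized for one distribution earns at least as much on any stochastically larger one.
For every such problem, the PERM is $\epsilon$-optimal with probability $1-\delta$ once the number of samples is of order:
\begin{equation}\label{eq:old}
\frac{n}{\epsilon^2}\log\Big(\frac n\epsilon\Big)\log\Big(\frac{n}{\epsilon\delta}\Big)~.
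\end{equation}
Some strongly monotone problems require $\Omega(\frac{n}{\epsilon^2})$ samples~\cite{GHTZ,GHZ}.

The guarantee is fragile.
An event of probability $\eta$ can move every marginal by $\eta$, and multiplying the marginals turns this one event into $n$ independent ones.
Indeed, the PERM can lose $\frac14$ in prophet inequality on a distribution at distance $\frac{2}{n-1}$ from a product (Theorem~\ref{thm:lower}).

\subsection{Our Contributions: Generalization on Nearly Product Distributions}

We study the following question:
\begin{quote}
\emph{Do $\tilde O(\frac{n}{\epsilon^2})$ samples still suffice for strongly monotone problems when the data violate the product assumption by an amount that does not shrink with $n$?}
\end{quote}

We call a sample \emph{$\eta$-perturbed} if it is drawn from a distribution within total variation distance $\eta$ of a product, after which an adversary replaces an $\eta$ fraction of it.
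The learner competes with the best hypothesis for the true, possibly correlated, distribution.

\paragraph{Robustness in Previous Works.}
One line of work designs auctions for inaccurate priors~\cite{BCD,CD,GJZ}.
Guo, Jordan, and Zampetakis~\cite{GJZ} allow marginal $i$ to be off by $\alpha_i$ in Kolmogorov distance.
Their loss grows with $\sum_i\alpha_i$, as it must in their model.
For an $\eta$-perturbed sample, that sum can be $n\eta$.

A second line learns the product distribution itself in total variation distance.
On a finite domain, the estimator of Yatracos~\cite{Yatracos} has error $O(\eta)+\epsilon$ with $O(\frac{nk}{\epsilon^2})$ samples, in exponential time.
Even for problems whose types can be rounded to multiples of $\epsilon$, this bound is of order $\frac{n}{\epsilon^3}$.
In polynomial time, Diakonikolas et al.~\cite{DKKLMS} obtained error $\tilde O(\sqrt\eta)+\epsilon$ on $\{0,1\}^n$.
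Arulandu, Diakonikolas, Kane, and Li~\cite{ADKL} improved it to $O(\eta\log\frac1\eta)+\epsilon$, with $\mathrm{poly}(n,\frac1\epsilon)$ samples.
Their work and \cite{GHTZ} are the closest to ours.
This line does not cover general strongly monotone problems, since no finite sample determines an arbitrary marginal in total variation distance.

\paragraph{Our Results.}
We answer the question affirmatively.
Like the PERM, our learners compute a product distribution without looking at the problem, and then optimize for it.
Unlike the PERM, they choose its marginals by examining the coordinates jointly.

\begin{informal}
An $\eta$-perturbed sample of size $O\big(\frac{n\log(2n)+\log(1/\delta)}{\epsilon^2}\big)$ suffices to learn every strongly monotone problem with loss $O(\eta)+\epsilon$.
A loss of $\Omega(\eta)$ is unavoidable at every sample size.
\end{informal}

The case $\eta=0$ recovers the sample complexity theorem of~\cite{GHTZ}, with a bound smaller than~\eqref{eq:old}.
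The main gain is that the same number of samples tolerates $\eta=\Theta(\epsilon)$ in every dimension.
The estimator behind this result is not efficient, so we give a second one.

\begin{informal}
Given an $\eta$-perturbed sample of size $\tilde O(\frac n{\epsilon^2})$, one can reweight its points in polynomial time so that the PERM of the weighted sample has loss $O(\eta\log\frac1\eta)+\epsilon$ on every strongly monotone problem.
\end{informal}

The second algorithm also gives a robust version of the finite-domain theorem of~\cite{GHTZ}, with nearly linear sample size.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Setting & Reference & Samples & Loss & Poly.\ time\\
\hline
Strongly monotone & \cite{GHTZ} & $\frac n{\epsilon^2}\log^2\frac n\epsilon$ & $\epsilon$, for $\eta=0$ & yes\\
 & \textbf{Theorem~\ref{thm:main}} & $\frac n{\epsilon^2}\log n$ & $O(\eta)+\epsilon$ & no\\
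 & \textbf{Theorem~\ref{thm:poly}} & $\frac n{\epsilon^2}\log n\log^3\frac n\epsilon$ & $O(\eta\log\frac1\eta)+\epsilon$ & yes\\
\hline
Finite domain & \cite{GHTZ} & $\frac{nk}{\epsilon^2}$ & $\epsilon$, for $\eta=0$ & yes\\
 & \cite{Yatracos} & $\frac{nk}{\epsilon^2}$ & $O(\eta)+\epsilon$ & no\\
 & \cite{ADKL}, $k=2$ & $\mathrm{poly}(n,\frac1\epsilon)$ & $O(\eta\log\frac1\eta)+\epsilon$ & yes\\
 & \textbf{Theorem~\ref{thm:finite}} & $\frac{nk}{\epsilon^2}\log(nk)$ & $O(\eta\log\frac1\eta)+\epsilon$ & yes\\
\hline
\end{tabular}
\caption{Guarantees for $\eta$-perturbed samples at constant confidence. Sample sizes omit constant factors. The last column refers to computing the product distribution that is given to the optimizer.}
\label{tab:summary}
\end{table}

\paragraph{Techniques.}
Guo et al.~\cite{GHTZ} sandwich their estimate, in the stochastic order, between two distributions close to the truth.
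We keep this final step.
Their sandwich comes from a confidence band for each marginal, and bands of width $\eta$ would cost $n\eta$.
We show instead that a sandwich exists whenever the estimate has nearly the right mean on all normalized \emph{sums of monotone functions}.
The proof combines the convex hull construction of Grenander~\cite{Grenander} with a mixed $\ell_2$ and $\ell_\infty$ normalization that Arulandu et al.~\cite{ADKL} used for binary products.

It remains to estimate these means robustly.
The first learner matches characteristic functions, a minimum distance method~\cite{DL,Yatracos} that Bahmani~\cite{Bahmani} used for mean estimation.
Here the product structure lets us recover the means with only a constant factor loss.
The second learner follows the filtering and stability framework of robust statistics~\cite{DKKLMS,DK}.
As in~\cite{ADKL}, it searches for correlations between coordinates by convex programming.
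Our relaxation replaces monotone functions by monotone curves in Euclidean space.
We show that their sums have effective dimension $\tilde O(n)$ under every product distribution, using a weighted Haar basis.
Haar bases appeared earlier in relaxations for learning from untrusted batches~\cite{CLM}.

\section{Preliminaries}

\subsection{Model}

Types lie in $\bT=T_1\times\dots\times T_n$, where each $T_i\subseteq\R$ is a Borel set.
A \emph{problem} is a class $\cH$ of measurable hypotheses $h:\bT\to[0,1]$.
As in~\cite{GHTZ}, $h(\bD)$ denotes the expectation of $h$ under $\bD$, and $\opt(\bD)=\sup_{h\in\cH}h(\bD)$.
The \emph{loss} of $h$ is $\opt(\bD)-h(\bD)$.
For functions other than hypotheses, we write $\mu f$ for the expectation of $f$ under $\mu$.

The marginals of a product distribution $\bP$ are $P_1,\dots,P_n$.
We write $\bP\succeq\bQ$ if $P_i((-\infty,t])\le Q_i((-\infty,t])$ for all $i$ and $t$.

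\begin{definition}[Strong Monotonicity~\cite{DHP,GHTZ}]
A problem is \emph{strongly monotone} if each product distribution $\bQ$ on $\bT$ has a designated optimal hypothesis $h_\bQ$ such that, for all product distributions $\bR\succeq\bQ$ on $\bT$:
\[
h_\bQ(\bR)\ge h_\bQ(\bQ)=\opt(\bQ)~.
\]
\end{definition}

The definition implies $\opt(\bR)\ge\opt(\bQ)$.
It says nothing about correlated distributions, and we need no assumption on how the problem behaves on them.

\begin{definition}[Perturbed Sample]
Let $\bD$ be a distribution on $\bT$ within total variation distance $\eta$ of a product distribution $\bP$ on $\bT$.
Draw $N$ independent points from $\bD$.
An adversary who knows $\bD$, the learner, and the points replaces at most $\eta N$ of them by arbitrary points of $\bT$.
The result $y_1,\dots,y_N$ is an \emph{$\eta$-perturbed sample} from $\bD$.
\end{definition}

Throughout, $\epsilon,\delta\in(0,\frac12]$ and $\eta\in[0,\frac12]$.
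Logarithms are natural unless a base is given, and $0\log\frac10=0$.
The letter $C$ denotes sufficiently large absolute constants, and $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:couple}
An $\eta$-perturbed sample can be coupled with i.i.d.\ points $x_1,\dots,x_N\sim\bP$ so that, with probability at least $1-\delta$, we have $y_j\ne x_j$ for at most $3\eta N+\log\frac1\delta$ indices.
\end{lemma}

\begin{proof}
Couple each draw from $\bD$ maximally with a draw from $\bP$.
The number $Z$ of disagreements satisfies $\E e^Z\le e^{2\eta N}$.
Hence $Z\le2\eta N+\log\frac1\delta$ with probability at least $1-\delta$.
The adversary adds at most $\eta N$ more.
\end{proof}

Let $X$ and $Y$ be the uniform distributions on $x_1,\dots,x_N$ and on $y_1,\dots,y_N$.
The learner sees only the latter points.

\subsection{Examples}\label{sec:examples}

\paragraph{Single-parameter Revenue Maximization.}
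The type $t_i\in[0,1]$ is bidder $i$'s value for a single item.
A hypothesis is the revenue function of a dominant-strategy incentive compatible and ex post individually rational auction.
The problem is strongly monotone, with $h_\bQ$ being Myerson's auction~\cite{DHP,Myerson}.

\paragraph{Prophet Inequality.}
The types are rewards in $[0,1]$ revealed in order, and a hypothesis is the reward collected by a stopping rule.
The problem is strongly monotone, with $h_\bQ$ given by backward induction~\cite{GHTZ}.

\paragraph{Pandora's Problem.}
Box $i$ holds a reward $t_i\in[0,1]$ and has a known opening cost $c_i\in[0,1]$.
A policy earns the best reward it has seen minus the costs it has paid.
The problem is strongly monotone, with $h_\bQ$ being Weitzman's policy~\cite{GHTZ,Weitzman}.
Its objective ranges over $[-n,1]$, so we treat it separately.

\subsection{Metrics for Probability Distributions}

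\paragraph{Total Variation Distance.}
We use three standard facts about $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.
It bounds $|h(\mu)-h(\nu)|$ for $h$ with values in $[0,1]$.
It is subadditive over the coordinates of product distributions.
Finally, $\TV(\mu,\nu)\le\frac12\sqrt{\chi^2(\mu\|\nu)}$, where $1+\chi^2$ is multiplicative over those coordinates.

\paragraph{Additive Distance.}
A \emph{test} is a tuple of monotone functions $f_1,\dots,f_n:\R\to[-1,1]$.
Each may be nondecreasing or nonincreasing.
We write $f(t)=\sum_if_i(t_i)$, and let $\cF(\bP)$ be the set of tests with $\sum_iP_if_i^2\le1$.
The \emph{additive distance} between two product distributions is:
\[
\Delta(\bP,\bQ)=\sup\big\{\bQ f-\bP f: f\in\cF(\bP)\cap\cF(\bQ)\big\}~.
\]

\begin{lemma}\label{lem:compose}
Let $f\in\cF(\bP)\cap\cF(\bQ)$, and let $u:[-1,1]\to\R$ be monotone with $|u(z)|\le|z|$. Then:
\[
\sum_i\big|(Q_i-P_i)\,u(f_i)\big|\le\Delta(\bP,\bQ)~.
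\]
\end{lemma}

\begin{proof}
For every choice of signs, the functions $\pm u(f_i)$ form a test in $\cF(\bP)\cap\cF(\bQ)$.
\end{proof}

\subsection{Concentration Inequalities}

The symbols $\xi_j$ denote independent uniform signs, independent of everything else.
Besides the inequalities of Doob and McDiarmid, we use the following results.

\begin{lemma}[Symmetrization and contraction; Lemma 6.3 and Theorem 4.12 of~\cite{LT}]\label{lem:contract}
Let $x_1,\dots,x_N\sim\mu$ be i.i.d.\ and let $g$ range over a uniformly bounded class of real functions.
For any $1$-Lipschitz $\psi:\R\to\R$ and any convex increasing $\Phi:[0,\infty)\to[0,\infty)$:
\[
\E\,\Phi\Big(\sup_g\Big|\sum_j\big(\psi(g(x_j))-\mu\psi(g)\big)\Big|\Big)\le\E\,\Phi\Big(4\sup_g\Big|\sum_j\xi_jg(x_j)\Big|\Big)~.
\]
\end{lemma}

\begin{lemma}[A special case of Theorem 3.1 of~\cite{Pinelis}]\label{lem:tail}
Let $Z_i$ be independent mean-zero Euclidean vectors with $|Z_i|\le1$ and $\sum_i\E|Z_i|^2\le1$.
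Then $\Pr[|\sum_iZ_i|\ge r]\le2e^{e-2-r}\le5e^{-r}$ for all $r\ge0$.
\end{lemma}

\begin{lemma}[Ahlswede and Winter~\cite{AW}]\label{lem:aw}
Let $M_1,\dots,M_N$ be bounded i.i.d.\ symmetric $K\times K$ matrices.
Then $\E\operatorname{tr}\exp(\sum_jM_j)\le K\,\|\E\exp(M_1)\|^N$, where $\|\cdot\|$ is the operator norm.
\end{lemma}

\section{Strongly Monotone Problems}

\subsection{Sample Complexity Bounds for Perturbed Samples}

\begin{theorem}\label{thm:main}
There is an estimator, depending on neither $\eta$ nor the problem, with the following guarantee.
Given an $\eta$-perturbed sample from $\bD$ of size at least:
\[
C\cdot\frac{n\log(2n)+\log(1/\delta)}{\epsilon^2}~,
\]
it returns a finitely supported product distribution $\bQ$.
With probability at least $1-\delta$, simultaneously for all strongly monotone problems:
\[
h_\bQ(\bD)\ge\opt(\bD)-C\eta-\epsilon~.
\]
\end{theorem}

At constant confidence, the sample size is within an $O(\log(2n))$ factor of the lower bound in~\cite{GHTZ,GHZ}, which holds already for $\eta=0$.
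The next theorem shows that the dependence on $\eta$ is optimal, and that the PERM does not achieve it.
Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Consider prophet inequality, with an adversary who replaces no points.
\begin{enumerate}
\item Let $n=3$. For any $\eta$, $N$, and learner, there is a distribution within distance $\eta$ of a product on which the learner loses at least $\frac\eta5$ with probability at least $0.9$.
\item Let $n\ge9$ and $\eta=\frac2{n-1}$. There is a distribution within distance $\eta$ of a product on which the PERM loses at least $\frac14$ with probability at least $1-e^{-\eta N/8}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\iota=\sqrt{-1}$.
For any product distribution $\bQ$, define:
\[
\score(\bQ)=\sup_{f\in\cF(\bQ)}\big|\bQ e^{\iota f}-Ye^{\iota f}\big|~.
\]
Call $\bQ$ a \emph{candidate} if each $Q_i$ is supported on the observed values $y_{1i},\dots,y_{Ni}$.
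The estimator returns a candidate whose score is within $\frac1N$ of the infimum over candidates.

The analysis uses three lemmas, which are proved in the next three subsections.

\begin{lemma}\label{lem:sandwich}
Let $\bP,\bQ$ be product distributions on $\bT$, with $\bQ$ finitely supported.
There are product distributions $\Pup\succeq\bQ\succeq\Pdn$ on $\bT$ such that:
\[
\TV(\Pup,\bP),\ \TV(\Pdn,\bP)\le4\min\{\Delta(\bP,\bQ),1\}~.
\]
\end{lemma}

\begin{lemma}\label{lem:identify}
For any product distributions $\bP$ and $\bQ$:
\[
\min\{\Delta(\bP,\bQ),1\}\le384\sup_{f\in\cF(\bP)\cap\cF(\bQ)}\big|\bQ e^{\iota f}-\bP e^{\iota f}\big|~.
\]
\end{lemma}

\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta$:
\[
\sup_{f\in\cF(\bP)}\big|Xe^{\iota f}-\bP e^{\iota f}\big|=O\bigg(\sqrt{\frac{n\log(2n)+\log(1/\delta)}{N}}\bigg)~.
\]
\end{lemma}

We first bound the loss in terms of the additive distance, by the argument of~\cite{GHTZ}.
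Let $\bQ$ be any finitely supported product distribution on $\bT$, and take $\Pup,\Pdn$ from Lemma~\ref{lem:sandwich}:
\begin{align*}
h_\bQ(\bD)&\ge h_\bQ(\Pup)-\TV(\Pup,\bD)&&\text{($h_\bQ$ has range $[0,1]$)}\\
&\ge\opt(\bQ)-\TV(\Pup,\bD)&&\text{($\Pup\succeq\bQ$)}\\
&\ge\opt(\Pdn)-\TV(\Pup,\bD)&&\text{($\bQ\succeq\Pdn$)}\\
&\ge\opt(\bD)-\TV(\Pdn,\bD)-\TV(\Pup,\bD)~.&&\text{(all hypotheses have range $[0,1]$)}
\end{align*}
Since $\TV(\bP,\bD)\le\eta$, we obtain:
\begin{equation}\label{eq:loss}
\opt(\bD)-h_\bQ(\bD)\le8\min\{\Delta(\bP,\bQ),1\}+2\eta~.
\end{equation}

Now assume the events of Lemmas~\ref{lem:couple} and~\ref{lem:uniform}, each with failure probability $\frac\delta2$.
Replacing one point changes an empirical average of $e^{\iota f}$ by at most $\frac2N$.
Hence $\score(\bP)\le6\eta+c\epsilon$, where $c>0$ can be made arbitrarily small by increasing $C$.

Some candidate scores at least as well as $\bP$.
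Let $\pi_i:\R\to\R$ round down to the nearest observed value of coordinate $i$, or up to the smallest one if there is none below.
Let $\bP'$ be the image of $\bP$ under $\pi=(\pi_1,\dots,\pi_n)$.
If $f\in\cF(\bP')$, then $f\circ\pi\in\cF(\bP)$, since each $\pi_i$ is monotone.
Moreover, $\bP'e^{\iota f}=\bP e^{\iota f\circ\pi}$ and $Ye^{\iota f}=Ye^{\iota f\circ\pi}$.
Thus $\score(\bP')\le\score(\bP)$.

For the output $\bQ$, Lemma~\ref{lem:identify} and the triangle inequality now give:
\[
\min\{\Delta(\bP,\bQ),1\}\le384\big(\score(\bP)+\score(\bQ)\big)\le384\Big(12\eta+2c\epsilon+\frac1N\Big)~.
\]
Substituting into~\eqref{eq:loss} proves the theorem.\qed

\subsection{Sandwiching the Estimate: Proof of Lemma~\ref{lem:sandwich}}

Reflecting all coordinates preserves $\Delta=\Delta(\bP,\bQ)$, so it suffices to construct $\Pup$.

\paragraph{Part (a): Construction.}
Fix $i$.
Cut $\R$ into finitely many cells: the atoms of $Q_i$ and the open intervals complementary to them.
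For each initial union $A$ of cells, plot the point $(P_i(A),Q_i(A))$.
Follow the lower boundary of the convex hull of these points from $(0,0)$ to $(1,1)$, allowing a final vertical edge.
Its edges group the cells into consecutive intervals, which we call \emph{blocks}.
Let $p_i(B)=P_i(B)$ and $q_i(B)=Q_i(B)$.
Every block has $p_i(B)+q_i(B)>0$, and the slopes $q_i(B)/p_i(B)\in[0,\infty]$ increase from left to right.

Suppose $p_i(B)>0$. Then, for all $t$:
\begin{equation}\label{eq:hull}
Q_i\big(B\cap(-\infty,t]\big)\ge\frac{q_i(B)}{p_i(B)}\,P_i\big(B\cap(-\infty,t]\big)~.
\end{equation}
Indeed, the inequality holds with any initial union of cells in place of $(-\infty,t]$, because the plotted points lie on or above the edge.
Extending $(-\infty,t]$ to the end of the cell containing $t$ adds no $Q_i$-mass, so~\eqref{eq:hull} follows.

Let $K_B=P_i(\cdot\mid B)$ if $p_i(B)>0$, and $K_B=Q_i(\cdot\mid B)$ otherwise.
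Define $\hat P_i=\sum_Bq_i(B)K_B$.
It is a distribution on $T_i$, and it dominates $Q_i$ by~\eqref{eq:hull}.
Since $P_i=\sum_Bp_i(B)K_B$ as well, we have $\TV(\Pup,\bP)\le\TV(q,p)$, where $q=\prod_iq_i$ and $p=\prod_ip_i$.

\paragraph{Part (b): Distance.}
We may assume $\Delta<\frac14$, as otherwise the bound is trivial.
Fix $\tau\in(2\Delta,\frac12]$.
On block $B$, let $f_i$ equal $\frac1\tau\big(\frac{q_i(B)}{p_i(B)}-1\big)$ clipped to $[-1,1]$.
By part (a), $f_i$ is monotone.

View $f_i$ as a function of the block, and let $s_i=q_i-p_i-\tau p_if_i$.
This vector vanishes where $|f_i|<1$, and elsewhere it is zero or has the sign of $f_i$.
So $s_if_i=|s_i|$ on every block.
Writing $v=\sum_iP_if_i^2$, we get:
\[
a:=\bQ f-\bP f=\tau v+\sum_i\|s_i\|_1~.
\]
Since $q_i-p_i$ has the sign of $f_i$, we also have $\sum_iQ_if_i^2\le v+a$.
Further, $v+a\le\frac{2a}\tau$.
If $v+a>1$, then $f/\sqrt{v+a}$ lies in $\cF(\bP)\cap\cF(\bQ)$, which gives the contradiction:
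\[
\Delta\ge\frac{a}{\sqrt{v+a}}\ge\frac\tau2\sqrt{v+a}>\Delta~.
\]
Hence $v+a\le1$.
So $f$ itself lies in $\cF(\bP)\cap\cF(\bQ)$, and $\sum_i\|s_i\|_1\le a\le\Delta$.

Let $r_i=p_i\big(1+\tau(f_i-P_if_i)\big)$, a probability vector because $\tau\le\frac12$, and let $r=\prod_ir_i$.
The entries of $s_i$ sum to $-\tau P_if_i$, and $q_i-r_i=s_i+\tau(P_if_i)p_i$.
Therefore $\TV(q_i,r_i)\le\|s_i\|_1$, and $\TV(q,r)\le\Delta$.
On the other hand:
\[
\chi^2(r\|p)=\prod_i\big(1+\tau^2\Var_{P_i}f_i\big)-1\le e^{\tau^2}-1\le2\tau^2~.
\]
Thus $\TV(q,p)\le\Delta+\tau$.
Letting $\tau$ decrease to $2\Delta$ completes the proof.\qed

\subsection{From Characteristic Functions to Means: Proof of Lemma~\ref{lem:identify}}

Assume $\Delta=\Delta(\bP,\bQ)>0$, and choose $f\in\cF(\bP)\cap\cF(\bQ)$ with $\bQ f-\bP f\ge\frac\Delta2$. Let:
\[
\theta=\frac1{24\max\{\Delta,1\}}~,\qquad z_i=P_ie^{\iota\theta f_i}~,\qquad z_i'=Q_ie^{\iota\theta f_i}~.
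\]
We expand to first order in $\theta$ and bound the remainder by $\Delta$ itself.
For $t\in[-1,1]$ with positive and negative parts $t_+$ and $t_-$:
\[
e^{\iota\theta t}-1-\iota\theta t=-(1-\cos\theta t_+)-(1-\cos\theta t_-)-\iota(\theta t-\sin\theta t)~.
\]
Each expression in parentheses is monotone in $t$ and at most $\theta^2|t|/2$ in absolute value.
Lemma~\ref{lem:compose} therefore gives:
\[
\sum_i\big|z_i'-z_i-\iota\theta(Q_i-P_i)f_i\big|\le2\theta^2\Delta~,\qquad\sum_i|z_i'-z_i|\le2\theta\Delta~.
\]

Both $z_i$ and $z_i'$ lie in the disc $|z-1|\le\theta$, on which $|\frac1z-1|\le2\theta$.
Integrating along the segment between them shows that $|\log z_i'-\log z_i-(z_i'-z_i)|\le2\theta|z_i'-z_i|$.
So $\Lambda=\sum_i(\log z_i'-\log z_i)$ satisfies:
\[
\big|\Lambda-\iota\theta(\bQ f-\bP f)\big|\le6\theta^2\Delta\le\frac{\theta\Delta}4~.
\]
It follows that $\frac{\theta\Delta}4\le|\Lambda|\le2\theta\Delta\le\frac1{12}$, and hence $|e^\Lambda-1|\ge\frac{|\Lambda|}2$.
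We also have $\prod_i|z_i|\ge\prod_i(1-\frac{\theta^2}2P_if_i^2)\ge\frac12$.
As both distributions are products:
\[
\big|\bQ e^{\iota\theta f}-\bP e^{\iota\theta f}\big|=|e^\Lambda-1|\prod_i|z_i|\ge\frac{\theta\Delta}{16}=\frac{\min\{\Delta,1\}}{384}~.
\]
The lemma follows because $\theta f\in\cF(\bP)\cap\cF(\bQ)$.\qed

\subsection{Convergence of Characteristic Functions: Proof of Lemma~\ref{lem:uniform}}

Changing one point moves the supremum by at most $\frac2N$.
By McDiarmid's inequality, it suffices to bound its expectation by $O(\sqrt{n\log(2n)/N})$.
Let $Z_i(g)=\frac1N\sum_j\xi_jg(x_{ji})$.
Applying Lemma~\ref{lem:contract} to the sine and the cosine reduces the task to the same bound on $\E\sup_{f\in\cF(\bP)}|\sum_iZ_i(f_i)|$.
The positive parts of the $f_i$ form a member of $\cF(\bP)$, and so do the negative parts.
At the cost of a factor $2$, we may thus assume that all $f_i\ge0$.

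Let $m=\lceil\log_2n\rceil$.
For $0\le s\le m$, let $M_{is}$ be the supremum of $|Z_i(\mathbf 1_A)|$ over half-lines $A$ with $P_i(A)\le2^{-s}$.
Half-lines may be open or closed, and include $\emptyset$ and $\R$.
Those pointing in a given direction are nested, and their union has mass at most $2^{-s}$.
After sorting the sample points in this union, each $NZ_i(\mathbf 1_A)$ is a partial sum of their signs.
Doob's $L^2$ maximal inequality, applied for both directions, gives:
\[
\E M_{is}^2\le\frac{8\cdot2^{-s}}N~.
\]

For $s<m$, let $a_{is}$ be the measure of the set of $t\in[0,1]$ with $2^{-s-1}<P_i(f_i>t)\le2^{-s}$.
Let $a_{im}$ be the measure of the remaining $t\in[0,1]$.
Each set $\{f_i>t\}$ is a half-line, so integrating over $t$ gives $|Z_i(f_i)|\le\sum_sa_{is}M_{is}$.
The integral of $2t$ over a subset of $[0,1]$ of measure $a$ is at least $a^2$. Hence:
\[
P_if_i^2=\int_0^12t\,P_i(f_i>t)\,dt\ge\sum_{s<m}2^{-s-1}a_{is}^2~.
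\]
Together with $2^{-m}a_{im}^2\le\frac1n$, this yields $\sum_{i,s}2^{-s}a_{is}^2\le3$.
By Cauchy--Schwarz and Jensen's inequality, the expected supremum is at most:
\[
\Big(3\sum_{i,s}2^s\,\E M_{is}^2\Big)^{1/2}\le\sqrt{\frac{24n(m+1)}N}~,
\]
as required.\qed

\section{Learning in Polynomial Time}\label{sec:poly}

\subsection{Sample Complexity of the Filtered PERM}

We measure running time in arithmetic operations and comparisons.

\begin{theorem}\label{thm:poly}
There is a $\mathrm{poly}(n,N)$-time algorithm that takes $\eta$, $\epsilon$, and an $\eta$-perturbed sample from $\bD$ of size:
\[
N\ge C\cdot\frac{n}{\epsilon^2}\log(2n)\log^3\Big(\frac n{\epsilon\delta}\Big)~,
\]
and assigns weights to the sample points.
Let $\bQ$ be the product of the weighted empirical marginals.
With probability at least $1-\delta$, simultaneously for all strongly monotone problems:
\[
h_\bQ(\bD)\ge\opt(\bD)-C\eta\log\frac1\eta-\epsilon~.
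\]
\end{theorem}

The algorithm looks for a test whose summands are correlated in the sample, and lowers the weights of the points responsible.
To make this search convex, we let tests take vector values.

\begin{definition}[Vector Test]
A map $g$ from $\R$ to a Euclidean space is a \emph{monotone curve} if, whenever $a\le b$ and $a'\le b'$:
\[
\big\langle g(b)-g(a),\,g(b')-g(a')\big\rangle\ge0~.
\]
A \emph{vector test} is a sum $f(t)=\sum_if_i(t_i)$ of monotone curves in a common Euclidean space, each with image of diameter at most $1$.
\end{definition}

Write $\Var_\mu f=\mu|f-\mu f|^2$.
Let $\cV(\bP)$ be the set of vector tests with $P_if_i=0$ for all $i$ and $\Var_\bP f\le1$.

\paragraph{Algorithm.}
The algorithm has a parameter $\alpha$ with $\frac1N\le\alpha\le10^{-4}$, chosen below. Set:
\[
L=\log\frac1\alpha~,\qquad\beta=12\alpha L^2~,\qquad\gamma=7\alpha L~.
\]
Note that $2\alpha\le\beta<\frac14$ and $\gamma^2\le\frac\beta{12}$.
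Start with all weights $w_j=1$, and repeat the following steps.
\begin{enumerate}
\item Let $W$ be the distribution that gives $y_j$ probability proportional to $w_j$. Let $\bQ$ be the product of its marginals.
\item Among vector tests with $\Var_\bQ f\le\frac12$, find $f$ maximizing $\Var_Wf-\Var_\bQ f$ up to additive error $\beta$. If its value is less than $30\beta$, stop and return $w$.
\item Let $s_j=|f(y_j)-Wf|^2$ and $s^*=\max\{s_j:w_j>0\}$. Maximize $\sum_jv_js_j$ subject to $0\le v_j\le w_j$ and $\sum_jv_j\le\alpha N$, by filling greedily in decreasing order of $s_j$.
\item Replace each $w_j$ by $w_j-v_js_j/s^*$.
\end{enumerate}

Step 2 is a semidefinite program.
Take the increments of each $f_i$ between consecutive observed values of coordinate $i$, and let $M$ be the Gram matrix of all these increments.
Both variances are linear in $M$.
The matrix is positive semidefinite, and the diagonal block of each coordinate has nonnegative entries summing to at most $1$.
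Conversely, any such matrix is realized by a vector test made of step functions.
The feasible region is bounded, and it contains a ball of radius $1/\mathrm{poly}(n,N)$ around a small multiple of $I+\mathbf 1\mathbf 1^\top$.
Since $\beta\ge\frac1N$, the ellipsoid method performs Step 2 in polynomial time.

As $\alpha N\ge1$, Step 4 sets at least one positive weight to zero.
So there are at most $N$ updates.
If all weights vanish, we return uniform weights; this does not happen on the event analyzed below.

\subsection{Proof of Theorem~\ref{thm:poly}}\label{sec:polyproof}

The probabilistic ingredient is the following lemma, proved in Section~\ref{sec:second}.

\begin{lemma}\label{lem:second}
Fix a $1$-Lipschitz $\psi:\R\to\R$ and $\rho\in(0,1]$.
Suppose $N\ge C\frac n{\rho^2}\log(2n)\log^3\frac{nN}\delta$.
With probability at least $1-\delta$, every $f\in\cV(\bP)$ satisfies:
\[
|Xf|\le\rho~,\qquad\big|(X-\bP)|f|^2\big|\le\rho~,\qquad\big|(X-\bP)\psi(|f|^2)\big|\le\rho~.
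\]
\end{lemma}

Let $\rho=c\epsilon$ for a small absolute constant $c$.
Let $\alpha_1\le10^{-4}$ solve $\alpha_1\log\frac1{\alpha_1}=\rho$, and set $\alpha=\max\{6\eta,\alpha_1\}$.
If $\alpha>10^{-4}$, the theorem is trivial and any weights will do.
Otherwise $\rho\le\alpha L$.
Also $\alpha_1\ge\rho^2$, so the sample size ensures $\alpha N\ge2\log\frac2\delta\ge1$.

For $C$ large enough, $N$ meets the requirement of Lemma~\ref{lem:second} with failure probability $\frac\delta2$.
We assume its conclusion for $\psi(z)=(z-4L^2)_+$.
We also assume that of Lemma~\ref{lem:couple} with failure probability $\frac\delta2$.
Then $B=\{j:y_j\ne x_j\}$ has at most $\alpha N$ elements.
Let $G$ be its complement.
The rest of the proof is deterministic.

\begin{lemma}\label{lem:stable}
Let $v\in[0,1]^N$ satisfy $\sum_jv_j\le2\alpha N$, and let $U$ give $x_j$ probability proportional to $1-v_j$.
For every $f\in\cV(\bP)$, with $\sigma^2=\Var_\bP f$:
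\[
\sum_jv_j|f(x_j)|^2\le\beta N~,\qquad|Uf|\le\gamma~,\qquad\sigma^2-\beta\le\Var_Uf\le U|f|^2\le\sigma^2+\beta~.
\]
\end{lemma}

\begin{proof}
Each $f_i$ has mean zero and diameter at most $1$, so $|f_i|\le1$.
By Lemma~\ref{lem:tail}:
\[
\bP\psi(|f|^2)\le\int_{2L}^\infty10re^{-r}\,dr=10(2L+1)\alpha^2\le\alpha L~.
\]
Since $|f|^2\le4L^2+\psi(|f|^2)$, we get:
\[
\frac1N\sum_jv_j|f(x_j)|^2\le8\alpha L^2+2\alpha L\le10\alpha L^2~.
\]
This proves the first claim.
Cauchy--Schwarz then gives $\frac1N\sum_jv_j|f(x_j)|\le5\alpha L$, so $|Uf|\le\frac{6\alpha L}{1-2\alpha}\le\gamma$. Finally:
\[
\sigma^2-11\alpha L^2\le U|f|^2\le\frac{\sigma^2+\alpha L}{1-2\alpha}\le\sigma^2+\beta~.
\]
Subtracting $|Uf|^2\le\gamma^2\le\alpha L^2$ gives the lower bound on the variance.
\end{proof}

Call the weights \emph{safe} if $\sum_{j\in G}(1-w_j)\le\sum_{j\in B}(1-w_j)$.
The initial weights are safe.
Safe weights put at least $(1-2\alpha)N$ on $G$.
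We can then write $W=(1-b)U+bV$, where $U$ and $V$ are the normalized parts on $G$ and $B$, and $V$ is arbitrary if $b=0$.
Here $\frac b{1-b}\le2\alpha$, and Lemma~\ref{lem:stable} applies to $U$.

\begin{lemma}\label{lem:safe}
For safe weights and any $f\in\cV(\bP)$, with $\sigma^2=\Var_\bP f$:
\[
|Wf|\le\gamma+\sqrt{2\alpha(\Var_Wf-\sigma^2+2\beta)}~,\qquad\Var_\bQ f\ge\sigma^2-2\beta~.
\]
\end{lemma}

\begin{proof}
By the law of total variance, Lemma~\ref{lem:stable}, and $b\le\beta$:
\[
\Var_Wf\ge(1-b)\Var_Uf+b(1-b)|Uf-Vf|^2\ge\sigma^2-2\beta+b(1-b)|Uf-Vf|^2~.
\]
The first claim follows since $|Wf-Uf|^2=b^2|Uf-Vf|^2\le2\alpha\,b(1-b)|Uf-Vf|^2$.

The display also shows $\Var_Wf\ge\sigma^2-2\beta$.
Apply this to $\sum_i\xi_if_i$, which lies in $\cV(\bP)$ and has the same variance under $\bP$.
Averaging over the signs turns the left side into $\sum_i\Var_Wf_i=\Var_\bQ f$.
\end{proof}

\begin{lemma}\label{lem:invariant}
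Step 4 keeps the weights safe.
\end{lemma}

\begin{proof}
Translating the $f_i$ affects neither the variances nor the $s_j$, so assume $P_if_i=0$.
Let $\sigma^2=\Var_\bP f$.
If $\sigma>1$, Lemma~\ref{lem:safe} applied to $f/\sigma$ would give $\frac12\ge1-2\beta$, which is false.
So $f\in\cV(\bP)$.

Let $\lambda=\Var_Wf-\sigma^2$ and $\mu=Wf$.
The algorithm did not stop, so Lemma~\ref{lem:safe} gives:
\[
\lambda\ge28\beta~,\qquad|\mu|^2\le2\gamma^2+4\alpha(\lambda+2\beta)\le\frac\beta3+\frac\lambda{12}~.
\]
Let $m=\sum_jw_j\ge\frac N2$. By Lemma~\ref{lem:stable}:
\[
\frac1m\sum_{j\in G}w_js_j\le U|f-\mu|^2\le\sigma^2+\beta+2\gamma|\mu|+|\mu|^2\le\sigma^2+2\beta+2|\mu|^2~.
\]
The corresponding sum over all $j$ equals $\sigma^2+\lambda$.
The restriction of $w$ to $B$ is feasible in Step 3, so:
\begin{equation}\label{eq:total}
\frac1m\sum_jv_js_j\ge\frac1m\sum_{j\in B}w_js_j\ge\lambda-2\beta-2|\mu|^2~.
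\end{equation}
The first claim of Lemma~\ref{lem:stable} bounds the share of $G$:
\begin{equation}\label{eq:good}
\frac1m\sum_{j\in G}v_js_j\le\frac2m\sum_{j\in G}v_j|f(x_j)|^2+2|\mu|^2\le4\beta+2|\mu|^2~.
\end{equation}
Since $10\beta+6|\mu|^2\le12\beta+\frac\lambda2\le\lambda$, the right side of~\eqref{eq:total} is at least twice that of~\eqref{eq:good}.
Hence Step 4 removes at least as much weight from $B$ as from $G$.
\end{proof}

The algorithm therefore stops with safe weights.
At that time, every vector test $g$ with $\Var_\bQ g\le\frac12$ satisfies $\Var_Wg\le\Var_\bQ g+31\beta$.

Let $\Delta=\Delta(\bP,\bQ)$, and take any $f\in\cF(\bP)\cap\cF(\bQ)$.
Lemma~\ref{lem:compose}, applied to $z_+^2$, $z_-^2$, and $z$, gives:
\[
\Var_\bQ f-\Var_\bP f\le\sum_i\big|(Q_i-P_i)f_i^2\big|+2\sum_i\big|(Q_i-P_i)f_i\big|\le4\Delta~.
\]
The function $g=\frac12\sum_i(f_i-P_if_i)$ lies in $\cV(\bP)$ and has $\Var_\bQ g\le\frac14$.
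Thus $\Var_Wg-\Var_\bP g\le31\beta+\Delta$.
Since $W$ and $\bQ$ have the same marginals, $Wg=\frac12(\bQ f-\bP f)$.
Applying Lemma~\ref{lem:safe} and taking the supremum over $f$:
\[
\Delta\le2\gamma+2\sqrt{2\alpha(33\beta+\Delta)}\le2\gamma+2\sqrt{66\alpha\beta}+4\alpha+\frac\Delta2~.
\]
So $\Delta=O(\alpha L)=O(\eta\log\frac1\eta+c\epsilon)$.
For $c$ small enough, the theorem follows from~\eqref{eq:loss}.\qed

\subsection{Applications}

In each example of Section~\ref{sec:examples}, $h_\bQ$ can be computed in polynomial time from finitely supported marginals.
Theorem~\ref{thm:poly} then makes the whole learner efficient.

\paragraph{Single-parameter Revenue Maximization.}
From an $\eta$-perturbed sample of $\tilde O(\frac n{\epsilon^2})$ value profiles, we obtain a truthful single-item auction with loss $O(\eta)+\epsilon$, or $O(\eta\log\frac1\eta)+\epsilon$ in polynomial time.
The benchmark is the best auction in the class for the correlated distribution $\bD$.
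No regularity of the values is needed, and the sample size is optimal up to logarithmic factors by~\cite{GHZ}.

\paragraph{Prophet Inequality.}
The same bounds hold against the best stopping rule for $\bD$, which may use earlier rewards to predict later ones.
For exactly independent and uncorrupted rewards, a problem-specific analysis needs only $\tilde O(\frac1{\epsilon^2})$ samples~\cite{JKMS}.

\paragraph{Pandora's Problem.}
Rescaling the objective to $[0,1]$ would multiply the loss by $n+1$.
We avoid this with the cost truncation of~\cite{GHTZ}; see Appendix~\ref{app:pandora}.

\begin{theorem}\label{thm:pandora}
Let $\kappa=\eta+\epsilon$ in the setting of Theorem~\ref{thm:main}, and $\kappa=\eta\log\frac1\eta+\epsilon$ in that of Theorem~\ref{thm:poly}.
Run Weitzman's policy for $\bQ$, stopping early if the total cost exceeds $3\lceil\log_2\frac2\kappa\rceil$.
With probability at least $1-\delta$, its loss on $\bD$, without rescaling, is $O(\kappa\log\frac2\kappa)$.
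\end{theorem}

\subsection{Convergence of Second Moments: Proof of Lemma~\ref{lem:second}}\label{sec:second}

We first prove convergence for linear functions of independent features.
We then express vector tests in this form.

\begin{lemma}\label{lem:features}
Let $d\ge1$, and let $\phi_1,\dots,\phi_n$ be independent mean-zero random vectors with:
\[
\|\E\phi_i\phi_i^\top\|\le1~,\qquad|\phi_i|^2\le d~,\qquad\sum_i\E|\phi_i|^2\le d~.
\]
Let $\phi^1,\dots,\phi^N$ be independent copies of $\phi=(1,\phi_1,\dots,\phi_n)\in\R^K$.
Fix a $1$-Lipschitz $\psi$ and $\rho\in(0,1]$, and suppose $N\ge C\frac d{\rho^2}\log\frac{2K}\delta$.
With probability at least $1-\delta$, every matrix $A$ with $K$ columns and $\|A\|_F^2\le10$ satisfies:
\[
\Big|\frac1N\sum_j\psi(|A\phi^j|^2)-\E\psi(|A\phi|^2)\Big|\le\rho~.
\]
\end{lemma}

\begin{proof}
Let $\omega_i=\exp(|\phi_i|^2/d)\in[1,e]$.
Then $\omega_i-1\le2|\phi_i|^2/d$, and so $\prod_i\E\omega_i\le e^2$.
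Reweight the law of each $\phi_i$ by $\omega_i/\E\omega_i$, which preserves independence.
Fix a unit vector $v=(v_0,v_1,\dots,v_n)$.
After reweighting, $\langle v_i,\phi_i\rangle$ has second moment at most $e|v_i|^2$.
Its mean has absolute value at most:
\[
\big|\E(\omega_i-1)\langle v_i,\phi_i\rangle\big|\le|v_i|\sqrt{\E(\omega_i-1)^2}\le2|v_i|\sqrt{\E|\phi_i|^2/d}~.
\]
Thus the reweighted $\langle v,\phi\rangle$ has variance at most $e$, and mean at most $3$ in absolute value.
Returning to the original law:
\[
\E\big[e^{|\phi|^2/d}\langle v,\phi\rangle^2\big]\le e^3(e+9)\le250~.
\]
Consequently $\|\E(\phi\phi^\top)^p\|\le250\,(p-1)!\,d^{p-1}$ for all integers $p\ge1$.
Let $0<\theta\le\frac1{2d}$.
The odd terms of the next exponential series have mean zero, so:
\[
\big\|\E\exp(\theta\xi_1\phi\phi^\top)\big\|\le1+\sum_{p=2,4,\dots}\frac{250\,\theta^pd^{p-1}}p\le e^{200\theta^2d}~.
\]
Let $M=\sum_j\xi_j\phi^j(\phi^j)^\top$.
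Lemma~\ref{lem:aw}, applied to $M$ and $-M$, gives $\E e^{\theta\|M\|}\le2Ke^{200N\theta^2d}$.

Let $Z$ be $N$ times the largest deviation in the statement.
We have $|\sum_j\xi_j|A\phi^j|^2|=|\operatorname{tr}(AMA^\top)|\le10\|M\|$.
Hence Lemma~\ref{lem:contract} gives $\E e^{\theta Z/40}\le\E e^{\theta\|M\|}$, and:
\[
\Pr[Z>\rho N]\le2K\exp\big(200N\theta^2d-\theta\rho N/40\big)~.
\]
Taking $\theta=\frac\rho{16000d}$ makes this at most $\delta$.
\end{proof}

We now prove Lemma~\ref{lem:second}.
Generate each coordinate of $x_j$ by applying the quantile function of $P_i$ to an independent uniform variable.
A monotone curve composed with a nondecreasing map is again a monotone curve.
So we may assume that $\bP$ is uniform on $(0,1)^n$, and that the curves are defined on $(0,1)$.
Let $S=\lceil\log_2(4n^2N^2/\delta)\rceil$, and call the dyadic intervals of length $2^{-S}$ \emph{leaves}.

\paragraph{Part (a): Features.}
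Consider a dyadic interval $I=[a,b)\subseteq[0,1)$ longer than a leaf; these intervals form $S$ levels.
Its Haar function $\chi_I$ equals $|I|^{-1/2}$ on the left half of $I$, equals $-|I|^{-1/2}$ on the right half, and vanishes elsewhere. Define:
\[
m_I=a(1-b)+\frac1n~,\qquad\lambda_I=\min\Big\{1,\frac{S|I|}{m_I}\Big\}~,\qquad\phi_i=\big(\sqrt{\lambda_I}\,\chi_I(t_i)\big)_I~.
\]
The Haar functions are orthonormal and have mean zero.
So $\E\phi_i=0$ and $\|\E\phi_i\phi_i^\top\|\le1$.
A point lies in one interval per level, and $\lambda_I/|I|\le Sn$.
So $|\phi_i|^2\le nS^2$.

If $I$ is neither first nor last on its level, then $a(1-b)\ge\frac14t(1-t)$ for all $t\in I$. Therefore:
\[
\E|\phi_i|^2=\sum_I\lambda_I\le S\Big(2+4S\int_0^1\frac{dt}{t(1-t)+1/n}\Big)=O\big(S^2\log(2n)\big)~.
\]
The features thus satisfy the assumptions of Lemma~\ref{lem:features} with $d=O(nS^2\log(2n))$ and $\log\frac{2K}\delta=O(S)$.

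\paragraph{Part (b): Coefficients.}
Let $g$ be a monotone curve of diameter at most $1$, and let $o_I$ be the diameter of $g(I)$.
Choose two points in each of several disjoint intervals within $[t,t']$, and split $g(t')-g(t)$ into increments at these points.
All cross terms in the squared norm are nonnegative.
Taking suprema over the chosen points, we obtain on any single level, including that of the leaves:
\begin{equation}\label{eq:osc}
\sum_{I\subseteq[t,t']}o_I^2\le|g(t')-g(t)|^2~,\qquad\sum_Io_I^2\le1~.
\end{equation}
Integrate the first inequality over $t<t'$.
The right side becomes $\Var g$, and the interval $[a,b)$ is counted with weight $a(1-b)$.
Hence $\sum_Im_Io_I^2\le\Var g+\frac1n$ on each level.

The coefficient $\hat g_I=\int g\chi_I$ satisfies $|\hat g_I|^2\le\frac14|I|\,o_I^2$.
Using $\frac1{\lambda_I}\le1+\frac{m_I}{S|I|}$ and Bessel's inequality, and summing over the $S$ levels:
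\begin{equation}\label{eq:coeff}
\sum_I\frac{|\hat g_I|^2}{\lambda_I}\le\Var g+\frac1{4S}\sum_Im_Io_I^2\le\frac54\Var g+\frac1{4n}~.
\end{equation}

\paragraph{Part (c): Rounding.}
With probability at least $1-nN^22^{-S}\ge1-\frac\delta4$, no two sample points share a leaf in any coordinate.
Assume this event.
Assume also the conclusions of Lemma~\ref{lem:features} for $\psi$ and for the identity function, each with accuracy $\frac\rho2$ and failure probability $\frac\delta4$.
Part (a) shows that $N$ is large enough for them.

Fix $f\in\cV(\bP)$.
Let $\tilde f_i$ be constant on each leaf, equal to the value of $f_i$ at the sample point in that leaf, or at the midpoint if there is none.
Then $\tilde f=\sum_i\tilde f_i$ is a vector test that agrees with $f$ at every $x_j$.
By~\eqref{eq:osc}, $P_i|\tilde f_i-f_i|^2\le2^{-S}$. Thus:
\[
\big(\bP|\tilde f-f|^2\big)^{1/2}\le n2^{-S/2}\le\frac1N~.
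\]
In particular, $|\bP\tilde f|\le1$ and $\Var_\bP\tilde f\le4$.

Let $z$ be a vector with $|z|\le1$.
The Haar expansion of each $\tilde f_i$ ends above the leaves.
So $\tilde f+z=A\phi$, where the first column of $A$ is $\bP\tilde f+z$, and the others are the Haar coefficients divided by $\sqrt{\lambda_I}$.
By~\eqref{eq:coeff}, $\|A\|_F^2\le4+5+\frac14\le10$.
By Cauchy--Schwarz, $\bP\big||\tilde f+z|^2-|f+z|^2\big|\le\frac5N$. Therefore:
\[
\big|(X-\bP)\psi(|f+z|^2)\big|\le\frac\rho2+\frac5N\le\rho~,
\]
and likewise with the identity in place of $\psi$.
Taking $z=0$ proves the last two claims of the lemma.
For the identity, subtracting the case $z=0$ from that of a unit vector $z$ gives $2|\langle z,Xf\rangle|\le2\rho$.
This proves the first claim.\qed

\section{Problems with Finite Domain}

On a finite domain, the filter needs no monotonicity.
It extends the error bound that Arulandu et al.~\cite{ADKL} proved for binary products to any alphabet, with a sample size nearly linear in $nk$.

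\begin{theorem}\label{thm:finite}
Suppose $|T_i|\le k$ for all $i$.
Given $\eta$, $\epsilon$, and an $\eta$-perturbed sample from $\bD$ of size at least $C\frac{nk}{\epsilon^2}\log\frac{nk}\delta$, a polynomial-time algorithm returns a product distribution $\bQ$ such that, with probability at least $1-\delta$:
\[
\TV(\bQ,\bD)\le C\eta\log\frac1\eta+\epsilon~.
\]
In any problem, an optimal hypothesis for $\bQ$ then has loss at most twice this amount.
\end{theorem}

\begin{proof}
Let tests and vector tests consist of arbitrary functions on the sets $T_i$, with the same bounds on range and diameter.
Three steps of the previous arguments change.

First, part (b) in the proof of Lemma~\ref{lem:sandwich} now applies with single points as blocks, after discarding points that are null for both distributions.
It gives $\TV(\bQ,\bP)\le4\Delta(\bP,\bQ)$.

Second, Step 2 remains a semidefinite program in the Gram matrix of the increments.
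The conditions on its diagonal blocks are replaced by $|f_i(t)-f_i(t')|^2\le1$ for observed $t,t'$, which are linear.
We extend $f_i$ to unobserved types by copying its value at an observed one.

Third, we replace the Haar features. Write $p_{it}=P_i(\{t\})$ and define:
\[
\phi_i=\bigg(\frac{\mathbf 1[t_i=t]-p_{it}}{\sqrt{p_{it}+1/(nk)}}\bigg)_{t\in T_i}~.
\]
These vectors have mean zero and covariance of norm at most $1$.
Also $|\phi_i|^2\le2nk$ and $\E|\phi_i|^2\le k$.
So Lemma~\ref{lem:features} applies with $d=2nk$ and $K\le nk+1$.
For $f\in\cV(\bP)$ and $|z|\le1$, we have $f+z=A\phi$ with columns $z$ and $f_i(t)\sqrt{p_{it}+1/(nk)}$.
Since $|f_i|\le1$, this matrix has $\|A\|_F^2\le3$.
As at the end of Section~\ref{sec:second}, the conclusions of Lemma~\ref{lem:second} follow, now for $N\ge C\frac{nk}{\rho^2}\log\frac{nk}\delta$.

Beyond that lemma, Section~\ref{sec:polyproof} uses only the range and diameter bounds, Lemma~\ref{lem:compose}, and closure of vector tests under translation, shrinking, and sign changes.
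All of these hold for the enlarged classes.
It yields $\Delta(\bP,\bQ)=O(\eta\log\frac1\eta+c\epsilon)$ in the nontrivial range of $\eta$, and the theorem follows.
\end{proof}

\section{Future Directions and Other Related Works}

\paragraph{The Cost of Efficiency.}
There is evidence that the factor $\log\frac1\eta$ in Theorem~\ref{thm:poly} is nearly necessary for estimators that do not look at the problem.
Suppose $\bQ$ gives loss at most $\ell$ on all strongly monotone problems.
The problems consisting of one nondecreasing function $h$ and one constant force $|h(\bQ)-h(\bD)|\le\ell$.
On $\{0,1\}^n$, split the coordinates according to whether $Q_i$ dominates $P_i$.
The likelihood ratio is monotone on each part, so $\TV(\bQ,\bP)\le2(\ell+\eta)$.
Arulandu et al.~\cite[Theorem 1.10]{ADKL} show that statistical query algorithms need superpolynomially many queries, or superpolynomially small tolerance, to reach total variation error $o(\eta\log\frac1\eta/\log\log\frac1\eta)$.
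We do not know whether the extra logarithms in the sample size of Theorem~\ref{thm:poly} are needed.

\paragraph{Other Models of Feedback and Dependence.}
Hu and Ghuge~\cite{HG} and Zhuo and Nagarajan~\cite{ZN} study strongly monotone problems under semi-bandit feedback, with exactly independent coordinates.
Our estimators compare coordinates within a sample point, and it is open how to do so when few of them are observed.
Holzman, Moran, and Shlimovich~\cite{HMS} study uniform convergence in product spaces for structured families of events.
Brustle, Cai, and Daskalakis~\cite{BCD} learn auctions under graphical models, which may be far from every product distribution and so fall outside our setting.

\appendix

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Arbitrary Learners.}
Fix a set $Z\subset(0,\frac12)$ of $M$ points, and a uniformly random map $s:Z\to\{0,1\}$.
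Under $\bD_s$, with probability $1-\eta$ the rewards are $(0,\frac12,b)$ for a fair bit $b$.
Otherwise they are $(z,\frac12,s(z))$ for a uniform $z\in Z$.
The first branch is a product distribution, and $\bD_s$ is within distance $\eta$ of it.
The optimal rule earns $\max\{\frac12,s(z)\}$ when the first reward is $z$.

Condition on the sample and on the learner's output.
For at least $M-N$ unseen points $z$, the bits $s(z)$ remain independent and fair.
At such a point, the learned rule must decide whether to wait for the third reward before seeing it.
Averaged over $s(z)$, it earns at most $\frac12$, while the optimal rule earns $\frac34$.
Its shortfalls at these points are therefore independent variables in $[0,1]$ with mean at least $\frac14$.
Its expected shortfall given any other first reward is nonnegative.

Each $z$ has probability $\frac\eta M$.
By Chebyshev's inequality, for large $M$ the loss is at least $\frac\eta5$ with probability at least $0.9$.
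By averaging, the same holds for some fixed $s$.

\paragraph{The PERM.}
Let the first reward be $\frac12$.
Let the others all equal $1$ with probability $\eta$, and all equal $0$ otherwise.
This distribution is within distance $\eta$ of a point mass.
By the Chernoff bound, with probability at least $1-e^{-\eta N/8}$ the rare outcome has empirical frequency at least $\frac\eta2=\frac1{n-1}$.
Under the product of the empirical marginals, waiting for a $1$ then earns at least $1-\frac1e>\frac12$.
So the PERM rejects the first reward and earns at most $\eta\le\frac14$ on the true distribution, whereas accepting it earns $\frac12$.\qed

\section{Pandora's Problem: Proof of Theorem~\ref{thm:pandora}}\label{app:pandora}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:poly} show that $\min\{\Delta(\bP,\bQ),1\}=O(\kappa)$ with probability at least $1-\delta$.
Lemma~\ref{lem:sandwich} then provides $\Pup\succeq\bQ\succeq\Pdn$, with $\Pup$ and $\Pdn$ both within distance $O(\kappa)$ of $\bD$.

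Call a policy \emph{thrifty} on a distribution if, from almost every history it reaches, its expected future cost is at most $1$.
An optimal policy $h^*$ for $\bD$, obtained by backward induction, is thrifty on $\bD$: stopping is always available, and the best reward can rise by at most $1$.

Weitzman's policy $h_\bQ$ is thrifty on $\Pup$.
When the best reward so far is $u$, it opens box $i$ only if $Q_i(t_i-u)_+\ge c_i$.
This inequality persists under $\hat P_i\succeq Q_i$.
Since $\Pup$ is a product, the expected future cost is at most the expected future rise of the best reward, which is at most $1$.

By Markov's inequality, a thrifty policy pays more than $2$ after any given history with probability at most $\frac12$.
When its total cost first exceeds $3j$, that cost is at most $3j+1$.
By induction, the total exceeds $3r$ with probability at most $2^{-r}$.

Set $r=\lceil\log_2\frac2\kappa\rceil$, and let $\bar h$ be the policy $h$ stopped once its cost exceeds $3r$.
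Stopping early forgoes at most $1$.
So $\bar h$ earns at most $\kappa$ less than $h$ on any distribution on which $h$ is thrifty.
The objective of $\bar h$ lies in $[-3r-1,1]$. Therefore:
\begin{align*}
\bar h_\bQ(\bD)&\ge\bar h_\bQ(\Pup)-O(\kappa r)&&\text{(range of $\bar h_\bQ$)}\\
&\ge h_\bQ(\Pup)-O(\kappa r)&&\text{($h_\bQ$ is thrifty on $\Pup$)}\\
&\ge\opt(\Pdn)-O(\kappa r)&&\text{($\Pup\succeq\bQ\succeq\Pdn$)}\\
&\ge\bar h^*(\bD)-O(\kappa r)&&\text{($\opt(\Pdn)\ge\bar h^*(\Pdn)$, range of $\bar h^*$)}\\
&\ge\opt(\bD)-O(\kappa r)~.&&\text{($h^*$ is thrifty on $\bD$)}
\end{align*}
This is the claimed bound.\qed

\end{document}
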